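# Implementing pure adaptive search for convex programming with $\tilde O(d^{13/4})$ oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reaume, Romeijn and Smith bounded the cost of Pure Adaptive Search (PAS) by its number of iterations times the cost of sampling one level set. For convex programs in dimension $d$, using the optimal known rounding algorithm in each iteration makes this product $\tilde O(d^4)$. We show that the level sets can share the work of rounding. Let the objective be continuous and convex with values in $[0,1]$, and let the feasible region be a convex body with known inner and outer balls. Then an expected $\tilde O(d^{13/4})$ membership and evaluation calls produce a sequence that, with probability at least $1-\alpha$, coincides with an exact run of PAS continued until the error is at most $\varepsilon$. The dependence on $1/\alpha$, $1/\varepsilon$ and the ratio of the radii is polylogarithmic. The main tool is a covariance estimator built from time averages of a Markov chain. For general continuous objectives we also show that samplers with constant total variation error suffice for optimization.

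**Key words:** Global optimization, Pure adaptive search, Markov chain sampling, Rounding, Complexity.

## 1. Introduction

We study the problem
$$\min_{x\in S} f(x), \tag{P}$$
where $S\subset\mathbb R^d$ is a convex body, $d\ge2$, and $f$ is continuous. The error of a point $x$ is $f(x)-f^*$, where $f^*$ is the optimal value.

Pure Adaptive Search, due to Patel, Smith and Zabinsky [21] and Zabinsky and Smith [26], draws each iterate uniformly from the points that improve on the previous one. On convex and on Lipschitz problems its iteration count is linear in $d$. Reaume, Romeijn and Smith [22, Theorem 4.1] showed that error $\varepsilon$ is reached with probability $1-\alpha$ in $K\gamma$ oracle calls. Here $K$ is an iteration bound for exact PAS, and $\gamma$ is the cost of sampling a level set to accuracy $\alpha/(2K)$. They deduced a polynomial bound for convex programs with a unique optimum.

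For convex level sets the expensive part of $\gamma$ is *rounding*, the choice of coordinates in which a random walk mixes quickly. Jia, Laddha, Lee and Vempala [8] round in $\tilde O(d^{7/2})$ membership calls. Liu, Peng, Stepin and Tang [19] recently achieved $\tilde O(d^3)$ and proved this optimal for isotropic rounding. Their algorithm gives $K\gamma=\tilde O(d^4)$. The cold-start sampling bound $\tilde O(d^{5/2})$ of Kook and Vempala [14] would give $\tilde O(d^{7/2})$ even if rounding were free.

The related methods of Bertsimas and Vempala [1] and Kalai and Vempala [9] estimate a full covariance matrix at every stage. The latter has only $\tilde O(\sqrt d)$ stages, but an $\tilde O(d^3)$ rounding at each of them again costs $\tilde O(d^{7/2})$.

Our main result, Theorem 5.5, goes below these bounds. For a convex objective with values in $[0,1]$, on a body with known inner and outer balls, the whole PAS trajectory can be generated with an expected $\tilde O(d^{13/4})$ membership and evaluation calls. This is $\tilde O(d^{9/4})$ for each of the order $d$ iterations that PAS needs in the worst case. The guarantee concerns the joint law of all iterates, and the optimum need not be unique. The result is about the cost of PAS. If only a near-optimal point is wanted, the cutting plane method of Lee, Sidford and Vempala [17] needs just $\tilde O(d^2)$ calls, and we do not improve on that.

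Two observations drive the proof. First, averaging along a Markov chain cancels the directions that the chain traverses quickly. A covariance matrix $\Sigma\preceq I$ can therefore be estimated to constant additive error from about $1+\operatorname{tr}\Sigma^2$ runs, where the usual estimate takes about $1+\operatorname{tr}\Sigma$ samples. Second, over many consecutive annealing stages the covariance grows substantially in only a few directions. This keeps $\operatorname{tr}\Sigma^2$ small in suitable coordinates.

Section 2 develops the sampling tools. Section 3 obtains PAS from a stream of uniform points. Section 4 gives an elementary sharpening of the bound $K\gamma$ for general problems, and Section 5 proves the main result.

## 2. Independent Sampling and Covariance Estimation

### 2.1. NOTATION AND KNOWN RESULTS

The letter $C$ denotes absolute constants, which may change from line to line. We write $\mathbb B$ for the unit ball and $G,G',\dots$ for independent standard Gaussian vectors. Matrix norms are operator norms, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

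We work in dimension $n\ge2$ and fix a large integer $N$. We put $\ell=\ln N$, and $\tilde O$ hides powers of $\ell$. We assume $N\ge(Cn\lambda)^{10}$, where $\lambda$ is the parameter of Definition 2.1. The *cost* of a procedure is the expectation of the minimum of $N$ and its number of oracle calls. Cost is subadditive. Real arithmetic and random number generation are exact.

Let $W$ have a log-concave density $p$ on $\mathbb R^n$, with mean $m$ and covariance $\Sigma$. We use the following results.

**(K1)** [10, 20] Marginals of $W$ are log-concave, and the closed support of $p$ contains $m+\Sigma^{1/2}\mathbb B$. In dimension one,
$$\Pr(|W-m|>u\sqrt\Sigma)\le e^{1-u},\qquad \sup p\le\Sigma^{-1/2},\qquad \Pr(p(W)\le u)\le u/\sup p.$$

**(K2)** [2, 3, 10] For smooth $g$, $\operatorname{Var}g(W)\le C\operatorname{tr}\Sigma\cdot\mathbb E|\nabla g(W)|^2$. If $p(w)e^{|w|^2/2s}$ is log-concave, then $C\operatorname{tr}\Sigma$ can be replaced by $s$, and $\Sigma\preceq sI$.

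**(K3)** $C^{-n}\le\sup p\cdot\sqrt{\det\Sigma}\le C^n$. The upper bound is the slicing theorem of Klartag and Lehec [12].

**(K4)** [11, Theorem 61] If $\Sigma=I$ and $s\ge C\ln^2n$, then
$$\Pr\big(\|\operatorname{Cov}(W\mid W+\sqrt sG)\|\ge2\big)\le e^{-s/C}.$$

**(K5)** For bounded smooth $g_1,\dots,g_n$ with bounded gradients,
$$\Big(\sum_i\operatorname{Cov}(W_i,g_i(W))\Big)^2\le2\operatorname{tr}\Sigma^2\cdot\sum_i\mathbb E|\nabla g_i(W)|^2 .$$
This is a consequence of Letwin [18, Theorem 2.5]. He proves $\mathbb E\operatorname{tr}(A\tau A\tau)\le2\operatorname{tr}A^2$ for every symmetric $A$, where $\tau$ is Fathi's Stein kernel [7] of a regular isotropic log-concave law. Take $A=\Sigma$, note that $\Sigma^{1/2}\tau\Sigma^{1/2}$ is a Stein kernel of $W-m$, and apply Cauchy–Schwarz. The displayed inequality passes to limits, so regularity is not needed.

**(K6)** [25] The average of $k$ independent copies of a matrix $Y$ with $0\preceq Y\preceq bI$ and $\mathbb EY\preceq I$ is within $\theta\le1$ of $\mathbb EY$ in norm, except with probability $2ne^{-k\theta^2/(Cb)}$. A standard consequence (cf. [23]) is that $\tilde O(n)$ independent copies of $W$ give a matrix $B$ with $\Sigma\preceq B\preceq2\Sigma$, except with probability $N^{-2}$.

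In this section $\pi$ is a distribution with density proportional to $e^{-\langle c,w\rangle}$ on a convex set $D\subset\mathbb R^n$. The vector $c$ is known and may be zero. Testing membership in $D$ takes at most two oracle calls.

DEFINITION 2.1. *The* core *of $\pi$ is $\{w\in\bar D:\langle c,w\rangle\le\min_{\bar D}\langle c,\cdot\rangle+n\}$. A matrix $M\succeq0$* fits *$\pi$ if the core contains a translate of $M^{1/2}\mathbb B$. For $\lambda\ge1$, a matrix $H$ is a* $\lambda$-preconditioner *for $\pi$ if $\operatorname{Cov}\pi\preceq H$ and $H/\lambda$ fits $\pi$.*

LEMMA 2.2. *Let $\pi$ have mean $m$ and covariance $\Sigma$, and put $\mu=\langle c,m\rangle-\min_{\bar D}\langle c,\cdot\rangle$.*

*(i) We have $\mu\le n$. On $m+\Sigma^{1/2}\mathbb B$ the function $\langle c,\cdot\rangle$ exceeds its minimum over $\bar D$ by at most $2\mu$. Consequently $\Sigma/4$ fits $\pi$.*

*(ii) If $M_1$ and $M_2$ fit $\pi$, so does every $M$ with $0\preceq M\preceq(M_1+M_2)/4$.*

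*Proof.* Translate a minimizer of $\langle c,\cdot\rangle$ to the origin. Then $s^n\int_De^{-s\langle c,w\rangle}dw=\int_{sD}e^{-\langle c,w\rangle}dw$ is nondecreasing in $s$. Differentiating at $s=1$ gives $\mu\le n$. The ellipsoid lies in $\bar D$ and is symmetric about $m$, which gives the bound $2\mu$. Shrinking it by one half towards the origin puts it in the core.

For (ii), the core contains the Minkowski average of the two ellipsoids. Compare support functions, using $\sqrt a+\sqrt b\ge\sqrt{a+b}$. □

### 2.2. NEARLY INDEPENDENT POINTS

Given a $\lambda$-preconditioner $H$, change coordinates so that $H=I$. Then $\Sigma=\operatorname{Cov}\pi\preceq I$, and the core contains a ball of radius $\lambda^{-1/2}$. Put
$$h=\frac1{32n^2\lambda\ell}.$$

Let $\pi_{s,z}$ be the conditional law of $W\sim\pi$ given $W+\sqrt sG=z$. It is the Gaussian $\mathcal N(z-sc,sI)$ conditioned on $D$, so it can be sampled by rejection. The *proximal sampler* $P_s$ of Lee, Shen and Tian [16] moves from $w$ to $z=w+\sqrt sG$ and then to a point with law $\pi_{s,z}$. It is reversible and positive semidefinite on $L^2(\pi)$.

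The next lemma adapts the analysis of Kook, Vempala and Zhang [15]; see also [13].

LEMMA 2.3. *If $s\le h$ and $z=W+\sqrt sG$ with $W\sim\pi$, then sampling $\pi_{s,z}$ by rejection has cost $O(1)$.*

*Proof.* Let $I_0=\int_De^{-\langle c,w\rangle}dw$ and $\rho=\lambda^{-1/2}$, and let $w_0+\rho\mathbb B$ lie in the core. For $t\ge0$, the set $\bar D+t\rho\mathbb B$ lies in the image of $\bar D$ under $w\mapsto w+t(w-w_0)$. Since $\langle c,w-w_0\rangle\ge-n$ on $D$,
$$\int_{\bar D+t\rho\mathbb B}e^{-\langle c,w\rangle}dw\le e^{2nt}I_0 .$$

Put $z'=z-sc$. The acceptance probability $a(z')$ is at most $e^{-\operatorname{dist}(z',D)^2/2s}$. Completing the square shows that $z'$ has density at most $a(z')e^{-\langle c,z'\rangle}/I_0$. Hence the expected number of trials, truncated at $N$, is at most
$$\frac1{I_0}\int\min(1,Na(z'))\,e^{-\langle c,z'\rangle}dz'\le\int_0^1\exp\Big(\frac{2n}\rho\sqrt{2s\ln(N/u)}\Big)du\le\int_0^1\sqrt{e/u}\,du<4.\qquad\square$$

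Write $Q_su(z)=\int u\,d\pi_{s,z}$, so that $P_su(w)=\mathbb E\,Q_su(w+\sqrt sG)$. Differentiation gives $\nabla Q_su(z)=s^{-1}\operatorname{Cov}_{\pi_{s,z}}(u(W),W)$. Therefore, for any log-concave $\pi$,
$$|\nabla Q_su(z)|^2\le s^{-2}\,\|\operatorname{Cov}\pi_{s,z}\|\operatorname{Var}_{\pi_{s,z}}(u). \tag{1}$$
With $Z=W+\sqrt sG$, let $\mathcal E_s(u)=\langle u,(I-P_s)u\rangle=\mathbb E\operatorname{Var}(u(W)\mid Z)$. By (1) and (K2),
$$\mathbb E|\nabla P_su(W)|^2\le\mathbb E|\nabla Q_su(Z)|^2\le\mathcal E_s(u)/s. \tag{2}$$

To reproduce the joint law of the PAS iterates, we need a sampler whose output is nearly independent of its starting point in total variation. A spectral gap alone does not give this at the required cost, so we use two nested chains. Put $\sigma=C\ell^2$ with $C$ large, $k=\lceil50\ell\rceil$, and $1/h'=1/\sigma+1/h$.

**Nested sampler**

**Step 0.** Start from a point $w$.

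**Step 1.** Set $z=w+\sqrt\sigma G$.

**Step 2.** Repeat $\lceil12\ell\sigma/h\rceil+1$ times: set $z_1=w+\sqrt hG'$ and $\bar z=h'(z/\sigma+z_1/h)$, and replace $w$ by a point with law $\pi_{h',\bar z}$.

**Step 3.** Return to Step 1 until it has been executed $k+1$ times. Output $w$.

THEOREM 2.4. *Let $\mathcal R$ be the kernel of the nested sampler. Then $\int\|\mathcal R(w,\cdot)-\pi\|\,d\pi(w)\le N^{-3}$. Started from $\pi$, the sampler has cost $\tilde O(n^2\lambda)$.*

*Proof.* Step 2 runs the proximal sampler with parameter $h$ for the target $\pi_{\sigma,z}$. From a stationary start, the pair $(w,z)$ therefore keeps its joint law, and each $\bar z$ is distributed as $W+\sqrt{h'}G$. Lemma 2.3 gives the cost.

*The inner chain.* We use the usual contraction argument [5, 16]. By (1) and (K2), one inner step maps a $[0,1]$-valued function to an $h^{-1/2}$-Lipschitz function. Each further step multiplies the Lipschitz constant by at most $h'/h=(1+h/\sigma)^{-1}$. Two points that are conditionally independent given $z$ have expected distance at most $\sqrt{2n}$.

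So, on average over stationary $(w,z)$, the result of Step 2 is within $\sqrt{2n/h}\,N^{-6}\le N^{-5}$ of $\pi_{\sigma,z}$. Coupling one pass at a time, we may replace $\mathcal R$ by $P^{k+1}$, where $P=P_\sigma$, with an error of at most $(k+1)N^{-5}$.

*The conditional covariance.* Put $\chi(z)=\|\operatorname{Cov}\pi_{\sigma,z}\|/\sigma$, which is at most $1$ by (K2). We claim that, for $Z=W+\sqrt\sigma G$,
$$\Pr(\chi(Z)>1/2)\le N^{-30}. \tag{3}$$

Let $\Phi=(\sigma+1)^{1/2}(\sigma I+\Sigma)^{-1/2}$. Then $\Phi^2\preceq2I$ and $\Phi^2\Sigma\preceq I$. The vector
$$W'=\Phi W+(I-\Phi^2\Sigma)^{1/2}G'$$
is log-concave with covariance $I$. Set $Z'=W'+\sqrt\sigma G''$. The noise $Z'-\Phi W$ has covariance $\sigma\Phi^2$, so we may take $Z=\Phi^{-1}Z'$. Gaussian conditioning gives $\mathbb E[W'\mid W,Z]=\Phi^{-1}W+(\Phi-\Phi^{-1})Z$. Hence
$$\operatorname{Cov}(W'\mid Z')\succeq\Phi^{-1}\operatorname{Cov}(W\mid Z)\Phi^{-1}.$$
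By (K4), $\|\operatorname{Cov}(W\mid Z)\|\le4$ except with probability $e^{-\sigma/C}$. This proves (3).

*The outer chain.* Let $Z_0,Z_1,\dots$ be the successive values of $z$ in the chain $P$, and put $\nu_z=\pi_{\sigma,z}P^k$. For $u$ with values in $[0,1]$, let $v_j=Q_\sigma P^ju$. By (1) and (K2), $|\nabla v_0|^2\le1/\sigma$ and
$$|\nabla v_j(z)|^2\le\chi(z)\,\mathbb E\big[|\nabla v_{j-1}(Z_1)|^2\mid Z_0=z\big].$$
Thus $|\nabla v_k|\le\Gamma/\sqrt\sigma$, where $\Gamma(z)^2=\mathbb E[\prod_{j<k}\chi(Z_j)\mid Z_0=z]$ does not depend on $u$. By (3), in stationarity $\mathbb E\Gamma^2\le2^{-k}+kN^{-30}\le N^{-28}$.

In stationarity we can write $Z_0=W+\sqrt\sigma G$ and $Z_1=W+\sqrt\sigma G'$. Join these points by the path $W+\sqrt\sigma(G\cos t+G'\sin t)$, as in the Maurey–Pisier argument. Every point of the path has the law of $Z_0$. Integrating the gradient bound along the path gives
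$$\mathbb E\|\nu_{Z_0}-\nu_{Z_1}\|\le2\sqrt n\,N^{-14}.$$
Add up $N^6$ such increments and use convexity of the norm:
$$\mathbb E\|\nu_{Z_0}-\nu_{Z_0}P^{N^6}\|\le2\sqrt n\,N^{-8}. \tag{4}$$

A crude mixing bound now suffices. By (K2) for $Z$ and by (2),
$$\operatorname{Var}u(W)=\mathcal E_\sigma(u)+\operatorname{Var}Q_\sigma u(Z)\le Cn\,\mathcal E_\sigma(u),$$
so $P$ has spectral gap at least $1/(Cn)$. Jensen's inequality gives $\ln(d\pi_{\sigma,z}/d\pi)\le(|z-m|^2+n)/(2\sigma)$. At $z=Z_0$ this bound has mean at most $2n$, so it is at most $2nN^4$ except with probability $N^{-4}$. In that case
$$\|\nu_{Z_0}P^{N^6}-\pi\|\le\exp\big(nN^4-N^6/(Cn)\big)\le N^{-4}.$$
Together with (4), this gives $\mathbb E\|\nu_{Z_0}-\pi\|\le3N^{-4}$. Since $P^{k+1}(w,\cdot)=\mathbb E\,\nu_{w+\sqrt\sigma G}$, the theorem follows. □

Call a law *warm* for $\pi$ if it is at most $e^{11}\pi$ plus a measure of total mass $N^{-4}$.

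COROLLARY 2.5. *Suppose that, conditionally on earlier random data which determine $\pi$ and a $\lambda$-preconditioner $H$, the starting point is warm for $\pi$. Then the nested sampler has cost $\tilde O(n^2\lambda)$. Except with probability $N^{-2}$, its output can be made equal to a point whose conditional law, given the entire past, is exactly $\pi$.*

*Proof.* Warmness multiplies the bounds of Theorem 2.4 by at most $e^{11}$, and adds at most $N^{-4}$ to the error and $N^{-3}$ to the cost. Given the past, the output has law $\mathcal R(w,\cdot)$. Couple it maximally with $\pi$. □

We call the exact point a *draw*. Starting each run from the previous draw gives independent draws. Below we analyze all procedures with draws in place of outputs. The coupling errors are added up in the proof of Theorem 5.5.

### 2.3. COVARIANCE FROM TIME AVERAGES

The algorithms of [8, 19] take coarse covariance estimates while samples are expensive, using a number of samples governed by $\operatorname{tr}(H^{-1}\Sigma)$. The following estimator replaces this by the trace of the square.

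THEOREM 2.6. *Fix a constant $\theta\in(0,1)$. Suppose we are given a $\lambda$-preconditioner $H$ for $\pi$, a warm starting point, and a number $\tau\ge1$ with $\operatorname{tr}\big((H^{-1}\Sigma)^2\big)\le\tau$. At cost $\tilde O(n^2\lambda\tau)$ we can compute $\hat\Sigma$ such that*
$$-\theta H\preceq\hat\Sigma-\Sigma\preceq\theta H,$$
*except with probability $N^{-2}$.*

*Proof.* Take $H=I$, $P=P_h$ and $T=\lceil\theta/(4h)\rceil$. Run $P$ from a draw $W^0$, and let $\bar W$ be the average of $W^0,\dots,W^{T-1}$. This has cost $\tilde O(n^2\lambda)$.

*Bias.* For $u=\langle v,\cdot\rangle$ with $|v|=1$, (K2) gives $\mathcal E_h(u)\le h$. Since $I-P^j\preceq j(I-P)$, we have $\mathbb E(u(W^0)-u(W^j))^2\le2jh$. By stationarity,
$$\Sigma-\operatorname{Cov}\bar W=\frac1{2T^2}\sum_{i,j}\mathbb E(W^i-W^j)(W^i-W^j)^{\mathsf T}.$$
Hence $0\preceq\Sigma-\operatorname{Cov}\bar W\preceq(\theta/4)I$.

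*Trace.* Let $u_i$ be the centered $i$-th coordinate. Let $a_i$ be the supremum of $\operatorname{Cov}(u_i,g)$ over the functions $g$ allowed in (K5) with $\mathbb E|\nabla g|^2\le1$. By (K5), $\sum a_i^2\le2\tau$. For any bounded $g$, Cauchy–Schwarz and (2) give
$$|\operatorname{Cov}(u_i,g)|\le|\langle u_i,(I-P)g\rangle|+|\operatorname{Cov}(u_i,Pg)|\le\Big(\sqrt h+\frac{a_i}{\sqrt h}\Big)\sqrt{\mathcal E_h(g)} .$$
Therefore
$$\langle u_i,(I-P)^{-1}u_i\rangle=\sup_g\frac{\operatorname{Cov}(u_i,g)^2}{\mathcal E_h(g)}\le2h+\frac{2a_i^2}h.$$
The spectral theorem gives $\operatorname{Var}\bar W_i\le(2/T)\langle u_i,(I-P)^{-1}u_i\rangle$. Summing over $i$,
$$\operatorname{tr}\operatorname{Cov}\bar W\le\frac4T\Big(nh+\frac{2\tau}h\Big)\le\frac{48\tau}\theta .$$

*Concentration.* Let $\xi=(\bar W-\bar W')/\sqrt2$, where $\bar W'$ is an independent copy of $\bar W$. By Jensen's inequality and (K1), $\mathbb E\langle v,\xi\rangle^4\le C$ for unit vectors $v$. Put $b=C'\tau/\theta^3$ and $Y=\xi\xi^{\mathsf T}1\{|\xi|^2\le b\}$. If $C'$ is large, Cauchy–Schwarz and Markov's inequality give
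$$\|\mathbb EY-\operatorname{Cov}\bar W\|\le\sqrt{C\Pr(|\xi|^2>b)}\le\theta/4.$$
Let $\hat\Sigma$ be the average of $Cb\ell/\theta^2$ independent copies of $Y$. By (K6) it is within $\theta/2$ of $\mathbb EY$, except with probability $N^{-2}$. □

## 3. Pure Adaptive Search

Write $S_y=\{x\in S:f(x)<y\}$, with $S_\infty=S$. PAS starts with $Y_0=\infty$, draws $X_{k+1}$ uniformly from $S_{Y_k}$, and sets $Y_{k+1}=f(X_{k+1})$. It stops if it reaches $f^*$. Put
$$p_\varepsilon=\operatorname{vol}\{x\in S:f(x)\le f^*+\varepsilon\}/\operatorname{vol}S.$$
Shrinking $S$ towards a minimizer gives two lower bounds:

- If $f$ is convex with values in $[0,1]$ and $\varepsilon\le1$, then $p_\varepsilon\ge\varepsilon^d$.
- If $f$ is $\kappa$-Lipschitz, $S$ has diameter $\Delta$, and $\varepsilon\le\kappa\Delta$, then $p_\varepsilon\ge(\varepsilon/\kappa\Delta)^d$.

If $X$ is uniform on $S_y$, the probability integral transform gives
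$$\Pr\big(\operatorname{vol}S_{f(X)}\le u\operatorname{vol}S_y\big)\ge u,\qquad0\le u\le1. \tag{5}$$

A PAS iterate lies on the boundary of the next level set, so it is a poor starting point for a walk. We avoid this with a two-point variant of Skilling's nested sampling [24].

**Two-point scheme**

**Step 0.** Set $z=\infty$.

**Step 1.** Draw two independent uniform points from $S_z$ and append them to a stream.

**Step 2.** Replace $z$ by the larger of their two values, call the other point the *survivor*, and return to Step 1.

LEMMA 3.1. *Let $f$ be convex.*

*(i) The strict records of the stream form a run of PAS.*

*(ii) Given the earlier rounds and the new value $z>f^*$, the survivor is uniform on $S_z$.*

*(iii) After $i$ rounds, $\Pr(z>f^*+\varepsilon)\le(2/3)^i/p_\varepsilon$.*

*Proof.* The current record value $y$ never exceeds $z$. Given the past, each new point is thus uniform on a set containing $S_y$. The first one to fall in $S_y$ is uniform on $S_y$, which proves (i).

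Part (ii) holds because $\{f=z\}$ has volume zero for $z>f^*$.

By (5), each round multiplies $\operatorname{vol}S_z$ by a factor with conditional mean at most $2/3$. If $z>f^*+\varepsilon$, then $\operatorname{vol}S_z\ge p_\varepsilon\operatorname{vol}S$. Markov's inequality gives (iii). □

## 4. Complexity of Pure Adaptive Search for Global Optimization

As in [22], complexity is measured in calls to a membership oracle for $S$ and an evaluation oracle for $f$. The bound in [22] requires all samples to be exact simultaneously. If only the final error matters, this is unnecessary. The following observation is elementary, and is close in spirit to the analysis of [21] and to hesitant adaptive search [4].

THEOREM 4.1. *Let $f$ be continuous and $0\le\delta<1$. Suppose that in each iteration a sampler uses at most $\gamma$ oracle calls and returns a point of the current level set whose law, given the past, is within $\delta$ of uniform. Then after*
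$$K=\Big\lceil\frac2{(1-\delta)^2}\ln\frac1{\alpha p_\varepsilon}\Big\rceil$$
*iterations, and at most $K(\gamma+1)$ calls, the error is at most $\varepsilon$ with probability at least $1-\alpha$.*

*Proof.* Let $V_k=\operatorname{vol}S_{Y_k}/\operatorname{vol}S$. By (5), the conditional probability that $V_{k+1}\le uV_k$ is at least $u-\delta$. Integrating over $u$ gives
$$\mathbb EV_{k+1}\le\big(1-(1-\delta)^2/2\big)\,\mathbb EV_k.$$
An error above $\varepsilon$ forces $V_K\ge p_\varepsilon$. Markov's inequality completes the proof. □

COROLLARY 4.2. *Let $f$ be $\kappa$-Lipschitz, let $S$ have diameter $\Delta$, and let $\varepsilon\le\kappa\Delta$. With $\delta=1/2$, it suffices to take $K=\lceil8d\ln(\kappa\Delta/\varepsilon)+8\ln(1/\alpha)\rceil$.*

The corresponding bound in [22, Corollary 4.2] has $K$ of order $\alpha^{-1}d\ln(\kappa\Delta/\varepsilon)$ and needs $\delta$ of order $\alpha/K$. Both bounds still pay the full price $\gamma$ in every iteration. We now remove that feature for convex programs.

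## 5. Complexity of Pure Adaptive Search for Convex Programming

From now on $f:S\to[0,1]$ is continuous and convex, $0<\varepsilon<1$, and
$$x_0+r\mathbb B\subseteq S\subseteq x_0+R\mathbb B$$
with $x_0,r,R$ known. The value $f^*$ is not known. Put $n=d+1$, and let $\Lambda$ be the largest power of two not exceeding $n^{1/4}$. We assume $N\ge(CdR/(r\varepsilon))^C$.

### 5.1. ROUNDING ALONG AN ANNEALING PATH

#### 5.1.1. *Stability of the Covariance*

The first lemma is in the spirit of the stability estimates of Eldan and Klartag [6].

LEMMA 5.1. *Let $p_0,p_1$ be log-concave densities with covariances $\Sigma_0,\Sigma_1$, and suppose $\int\sqrt{p_0p_1}\ge e^{-L}$. Then the $i$-th largest eigenvalue of $\Sigma_0^{-1}\Sigma_1$ is at most $Ce^{4L/i}$.*

*Proof.* For any log-concave density $q$ on $\mathbb R^i$, integrating $\sqrt{q(a)q(w)}\le q((a+w)/2)$ over $w$ gives
$$\int\sqrt q\le2^i(\sup q)^{-1/2}. \tag{6}$$
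Take $\Sigma_0=I$, and let $\omega$ be the eigenvalue in question. Let $q_0,q_1$ be the marginals on the span of the top $i$ eigenvectors of $\Sigma_1$. By Cauchy–Schwarz, $\int\sqrt{q_0q_1}\ge e^{-L}$. Hence (6) and (K3) give
$$e^{-2L}\le4^i\,\frac{\sup q_1}{\sup q_0}\le C^i\omega^{-i/2}.\qquad\square$$

In particular, if $L=O(1)$, the two covariances agree up to constant factors.

Let $g:S\to[0,1]$ be continuous and convex, and let $D=\{(x,t):x\in S,\ t\ge g(x)\}$. Following Kalai and Vempala [9], with a slightly finer schedule, put
$$\beta_j=\tfrac1{10}\,e^{j/(\ell\sqrt n)},\qquad j=0,\dots,J,$$
where $J$ is the first index with $\beta_J\ge4nR/(r\varepsilon)$. Thus $J=\tilde O(\sqrt n)$. Let $\pi_j$ have density proportional to $e^{-\beta_jt}$ on $D$. Write $\Sigma_j$ for its covariance and $F_j(y)=\pi_j(t\le y)$.

LEMMA 5.2. *(i) If $|i-j|=1$, then $\|\pi_i-\pi_j\|\le1/20$, $\pi_i$ is warm for $\pi_j$, and $\Sigma_j\preceq C\Sigma_i$.*

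*(ii) If $|i-j|\le n^{1/4}$, then at most $\sqrt n$ eigenvalues of $\Sigma_i^{-1}\Sigma_j$ exceed $C$, and $\Sigma_i/16$ fits $\pi_j$.*

*Proof.* Let $\psi(\beta)=\ln\int_De^{-\beta t}$. The set $\{(\beta,w):\beta>0,\ w\in\beta D\}$ is convex, so Prékopa's theorem shows that $\psi(\beta)+n\ln\beta$ is concave. Identifying $\pi_i$ and $\pi_j$ with their densities, we obtain
$$\int\sqrt{\pi_i\pi_j}\ge\Big(\frac{2\sqrt{\beta_i\beta_j}}{\beta_i+\beta_j}\Big)^n\ge e^{-(i-j)^2/(8\ell^2)} .$$
Lemma 5.1 gives both covariance statements. For neighbors, the inequality $\|\pi_i-\pi_j\|^2\le1-(\int\sqrt{\pi_i\pi_j})^2$ gives $\|\pi_i-\pi_j\|\le1/(2\ell)$.

Concavity also gives $\psi''\le n/\beta^2$, and $\psi''$ is the variance of $t$. For neighbors, let $\eta=\beta_j-\beta_i$, so that $|\eta|\le2\beta_i/(\ell\sqrt n)$. Let $\bar t$ be the mean of $t$ under $\pi_i$. Then
$$\ln\frac{d\pi_i}{d\pi_j}=\eta(t-\bar t)+\big[\psi(\beta_j)-\psi(\beta_i)-\eta\psi'(\beta_i)\big].$$
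The bracket is at most $1$. By (K1), the first term is at most $10$ outside a set of $\pi_i$-measure $e^{1-5\ell}\le N^{-4}$. This proves warmness.

In (ii) we have $\beta_j\le2\beta_i$. Shrinking the core of $\pi_i$ by one half towards a lowest point of $D$ puts it inside the core of $\pi_j$. Now apply Lemma 2.2(i). □

#### 5.1.2. *Tracking the Covariance*

A *sweep* visits $0,\dots,J$ in increasing or decreasing order. It keeps a base index $b$ and a matrix $B$ with $\Sigma_b\preceq B\preceq C\Sigma_b$. It tracks the regularized covariance
$$A_{j,a}=\Sigma_j+aB,\qquad1\le a\le\Lambda,\quad|j-b|\le n^{1/4}.$$

The operation *Update*$(j,a)$ starts from a matrix $H$ within constant factors of $A_{j,a}$. It rescales $H$ so that $A_{j,a}\preceq H\preceq C_1A_{j,a}$, with $C_1$ an absolute constant. It then applies Theorem 2.6 to $\pi_j$ with $\theta=1/(2C_1)$, and replaces $H$ by $\hat\Sigma+\theta H+aB$. If the estimate succeeds, the new matrix satisfies
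$$A_{j,a}\preceq H\preceq2A_{j,a}. \tag{7}$$

**Sweep**

**Step 0.** Let $j$ be the first index. The input is a matrix $B$ with $\Sigma_j\preceq B\preceq C\Sigma_j$, and a point that is warm for $\pi_j$ given $B$.

**Step 1.** Set $b=j$ and $H=\Lambda B$.

**Step 2.** For $j=b$, and then for the next $\lfloor n^{1/4}\rfloor$ indices or as many as remain, perform Update$(j,\Lambda)$. Store the result as $H_j$. Store also the empirical distribution function $\hat F_j$ of $t$ from $C\ell$ draws.

**Step 3.** Perform Update$(j,a)$ for $a=\Lambda/2,\Lambda/4,\dots,1$.

**Step 4.** Use $\tilde O(n)$ draws and (K6) to replace $B$ by a matrix between $\Sigma_j$ and $2\Sigma_j$. If indices remain, return to Step 1.

Every batch of draws ends with one extra draw, which is not used in any estimate. It is the starting point of the next batch, and it is independent of the matrix used there.

THEOREM 5.3. *A sweep makes $\tilde O(\sqrt n)$ estimates, each failing with probability at most $N^{-2}$. Its cost up to the first failure is $\tilde O(n^{13/4})$. If no estimate fails, then for each $j$,*
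$$\Sigma_j\preceq H_j\preceq C(\Sigma_j+\Lambda\Sigma_b),\qquad\sup_y|\hat F_j(y)-F_j(y)|\le\tfrac1{10},$$
*where $b$ is an index visited no later than $j$. The sweep ends with a matrix $B$ between $\Sigma_j$ and $2\Sigma_j$ for the last index $j$, and with an independent draw from that $\pi_j$.*

*Proof.* The matrix $\Lambda B$ is within constant factors of $A_{b,\Lambda}$. Moving to a neighboring index, or halving $a$, changes $A_{j,a}$ by at most a constant factor, by Lemma 5.2(i). So each update receives a valid input, and (7) prevents the constants from accumulating. Starting points are warm by Lemma 5.2(i).

In Update$(j,a)$ we have $\Sigma_j\preceq H\preceq C(\Sigma_j+a\Sigma_b)$. By Lemmas 2.2 and 5.2(ii), $H$ is a $Ca$-preconditioner for $\pi_j$.

We also have $H\succeq a\Sigma_b$. Thus all eigenvalues of $H^{-1}\Sigma_j$ are at most $1$, and by Lemma 5.2(ii) all but $\sqrt n$ of them are at most $C/a$. Since $a\le n^{1/4}$,
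$$\operatorname{tr}\big((H^{-1}\Sigma_j)^2\big)\le\sqrt n+Cn/a^2\le Cn/a^2 .$$
By Theorem 2.6, the update has cost $\tilde O(n^2a\cdot n/a^2)=\tilde O(n^3/a)$.

All executions of Step 2 together therefore cost $\tilde O(Jn^3/\Lambda)=\tilde O(n^{13/4})$. One execution of Steps 3 and 4 costs $\tilde O(n^3)$, because $H$ is a $C$-preconditioner in Step 4. These steps are executed $\tilde O(n^{1/4})$ times. The bound on $\hat F_j$ is the Dvoretzky–Kiefer–Wolfowitz inequality. □

### 5.2. ROUNDING THE LEVEL SETS

The preprocessing consists of three sweeps.

*First sweep.* Take $g(x)=|x-x_0|/R$ and go from $J$ down to $0$. Consider the density proportional to $e^{-\beta_Jt}$ on the whole cone $\{t\ge|x-x_0|/R\}$. It can be sampled directly, and its covariance is explicit. Under it $t$ has mean $n/\beta_J\le r/(4R)$, so $x\in S$ with probability at least $3/4$. Conditioning on this event gives $\pi_J$. Rejection sampling supplies the starting point, and Lemma 5.1 supplies $B$.

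*Second sweep.* Take $g=f$ and go from $0$ up to $J$. For either choice of $g$, the distribution $\pi_0$ gives $\{t\ge1\}$ probability at least $e^{-1/10}$, and its conditional law on this set is the same. By Lemma 5.1, a constant multiple of the last matrix of the first sweep is a valid input.

For either $g$, the $x$-marginal of $\pi_0$ has density within a factor $e^{1/10}$ of uniform. We therefore get a warm start by keeping the $x$-part of the last draw, and setting $t$ equal to $f(x)$ plus an exponential variable of rate $\beta_0$.

*Third sweep.* Take $g=f$ and go from $J$ back down to $0$. Only the matrices $H_j$ and functions $\hat F_j$ of this sweep are kept. Its direction ensures that $\beta_b\ge\beta_j$ in Theorem 5.3, which we need below.

For $y\le1$, let $j(y)$ be the least index with $\hat F_j(y)\ge2/5$, if there is one. A superscript $x$ denotes the $d\times d$ block of a matrix belonging to the variable $x$.

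LEMMA 5.4. *Suppose that no estimate fails, and let $y\le1$. If $y\ge f^*+\varepsilon$, then $j(y)$ exists. Whenever $j=j(y)$ exists, $CH_j^x$ is a $C'\Lambda$-preconditioner for the uniform distribution on $S_y$, where $C$ and $C'$ are absolute constants.*

*Proof.* Let $\mu_j$ be the mean of $t-f^*$ under $\pi_j$. By Lemma 2.2(i), $\mu_J\le n/\beta_J\le\varepsilon/4$. So $F_J(y)\ge3/4$ when $y\ge f^*+\varepsilon$, and $j(y)$ exists.

Now let $j=j(y)$. Since $F_0(y)\le1-e^{-1/10}<1/10$, we have $j\ge1$. Then $F_j(y)\ge3/10$ and $F_{j-1}(y)\le1/2$. By Lemma 5.2(i),
$$1/4\le F_j(y)\le3/4. \tag{8}$$

*Covariance.* Under $\pi_j$, the law of $x$ given $t=y$ is uniform on $S_y$. Fix $v\ne0$, and let $s^2=v^{\mathsf T}\Sigma_j^xv$. Let $I_v$ be the interval of length $6s$ centered at the mean of $\langle v,x\rangle$. Let $q$ be the density of $t$, and put
$$q_1(t)=q(t)\Pr(\langle v,x\rangle\in I_v\mid t).$$
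By Prékopa's theorem, $q_1$ is log-concave. By Chebyshev's inequality and (8), it has total mass at least $8/9$, and mass at least $1/8$ on each side of $y$. On one of the two sides $q_1\le q_1(y)$, so the last bound in (K1) gives $q_1(y)\ge\sup q_1/8$. By (6),
$$\tfrac89\le\sqrt{\sup q_1}\int\sqrt q\le2\sqrt{\sup q_1/\sup q}.$$
Hence $q_1(y)\ge q(y)/41$.

The conditional density of $\langle v,x\rangle$ given $t=y$ thus has supremum at least $1/(246s)$. By (K1), its standard deviation is at most $246s$. So the uniform distribution on $S_y$ has covariance at most $246^2\Sigma_j^x\preceq246^2H_j^x$.

*Fit.* The survival function of $t-f^*$ is log-concave. By (8), its value at $k(y-f^*)$ is at most $(3/4)^k$ for each integer $k\ge0$. Hence $\mu_j\le4(y-f^*)$. Since $\beta_b\ge\beta_j$, we also have $\mu_b\le\mu_j$.

By Lemma 2.2(i), the covariance ellipsoids of $\pi_j$ and $\pi_b$ lie in $D\cap\{t\le f^*+8(y-f^*)\}$. Project them onto the $x$-coordinates and shrink them by a factor $8$ towards a minimizer of $f$. They then lie in $\bar S_y$. Thus $\Sigma_j^x/64$ and $\Sigma_b^x/64$ fit the uniform distribution on $S_y$. Lemma 2.2(ii) and Theorem 5.3 show that $H_j^x/(C\Lambda)$ fits as well. □

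### 5.3. COMPLEXITY OF PAS

THEOREM 5.5. *Let $d\ge2$, and let $S\subset\mathbb R^d$ be a convex body with $x_0+r\mathbb B\subseteq S\subseteq x_0+R\mathbb B$, where $x_0,r,R$ are known. Let $f:S\to[0,1]$ be continuous and convex, and let $0<\alpha,\varepsilon<1$. There is an algorithm that makes an expected*
$$O\Big(d^{13/4}\ln^C\frac{dR}{r\alpha\varepsilon}\Big)$$
*membership and evaluation calls and outputs a finite sequence $\hat X_1,\dots,\hat X_m$ with the following property. It can be coupled with an exact run $X_1,X_2,\dots$ of PAS so that, with probability at least $1-\alpha$,*
$$\hat X_k=X_k\quad\text{for all }k\le m,\qquad\text{and}\qquad f(\hat X_m)\le f^*+\varepsilon .$$

*Proof.* Take $N=\lceil(CdR/(r\alpha\varepsilon))^C\rceil$. The algorithm aborts if it reaches $N$ oracle calls. It performs the three sweeps and then runs the two-point scheme, generating points with the nested sampler.

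In the first round it uses the preconditioner $CB^x$ and starts from the $x$-part of the last draw, both taken from the end of the third sweep. The $x$-marginal of $\pi_0$ has density within a factor $e^{1/10}$ of uniform on $S$. So this start is warm, and $CB^x$ is an $O(1)$-preconditioner by Lemmas 5.1 and 2.2(i).

In each later round it uses $CH^x_{j(z)}$ and starts from the survivor. It stops when $j(z)$ does not exist, or after $\lceil3(d\ln(1/\varepsilon)+\ell)\rceil$ rounds. It outputs the strict records of the stream.

First consider the idealized run, in which every output of the nested sampler is replaced by the corresponding draw. Lemmas 3.1(ii) and 5.4 show that Corollary 2.5 applies in every round. Each round has cost $\tilde O(d^2\Lambda)$, so all rounds together cost $\tilde O(d^3\Lambda)=\tilde O(d^{13/4})$. By Theorem 5.3, the sweeps obey the same bound. Let $M=\tilde O(d^{13/4})$ bound both the total cost up to the first failed estimate and the total number of draws and estimates.

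By Lemma 3.1(i), the records are an initial segment of a PAS run. The last record value is at most $z$. If the algorithm stops because $j(z)$ does not exist, then $z<f^*+\varepsilon$ by Lemma 5.4. By Lemma 3.1(iii) and $p_\varepsilon\ge\varepsilon^d$, the probability that it exhausts its rounds with $z>f^*+\varepsilon$ is at most $1/N$.

It remains to compare the real and idealized runs. The probability that some coupling or some estimate fails is at most $MN^{-2}\le1/N$. Such failures add at most $1$ to the expected number of calls, which is therefore at most $M+1$. By Markov's inequality, the algorithm aborts with probability at most $(M+1)/N$. The total failure probability is at most $(M+3)/N$. This is at most $\alpha$ when the constant in the definition of $N$ is large enough. □

## 6. Concluding Remarks

For convex programs, an entire run of PAS costs only $\tilde O(d^{1/4})$ times the optimal number of calls for rounding a single convex body. The exponent comes from balancing two terms. Tracking the covariance with regularization $\Lambda$ costs $\tilde O(d^{7/2}/\Lambda)$, and generating the iterates costs $\tilde O(d^3\Lambda)$.

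We do not know whether $13/4$ is optimal. The natural target is $\tilde O(d^3)$, which corresponds to one walk in a well-rounded body per iteration. The kinetic sampler of [19] has a better dependence on $\lambda$ than ours, and might lower the exponent if an analogue of Theorem 2.4 holds for it. Our argument uses convexity of $f$ itself to cover all level sets by $\tilde O(\sqrt d)$ annealing distributions, so it does not apply to functions that merely have convex level sets.
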